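# Computing the recession cone of a convex upper image exactly and without strong duality

Claude

*Autonomous unpublished manuscript*

**Abstract.** The first phase in solving an unbounded convex vector optimization problem (CVOP) determines the recession cone of the upper image. Kováčová and Ulus showed that, under strong duality, the dual of this cone is the closure of the set of weights with a feasible Lagrange dual problem. We weaken the hypothesis of their theorem and strengthen its conclusion. Strong duality can be replaced by a sharp condition on the individual active constraints, which allows positive duality gaps. Under either hypothesis, the recession cone itself is a convex projection, with no closure operation. It is obtained in at most $n$ reduction steps, where $n$ is the number of variables. We also determine the class of functions for which the cone is always polyhedral. For convex polynomial and exponential polynomial problems with a polyhedral ordering cone, $n+1$ linear programs give an exact description, and no constraint qualification is needed.

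## 1 Introduction

In vector optimization, several objectives are minimized at once with respect to the order induced by a cone. The trade-offs between them are recorded by the *upper image*, the closure of the set of attainable objective values plus the ordering cone. For a convex vector optimization problem (CVOP) this set is convex, and solution methods approximate it by polyhedra.

If the upper image lies in no translate of the ordering cone, the problem is *unbounded*, and its recession directions have to be found as well. For linear problems they are given exactly by the *homogeneous problem* [12, Section 4.6]. For nonlinear problems, the available methods approximate them; see [22] for CVOPs, [10] for convex projections and [5] for spectrahedral shadows. The recent solution concept of [4] approximates points and directions jointly.

Kováčová and Ulus [11] approach the recession cone through duality. Their main theorem assumes strong duality for all weighted sum scalarizations, and identifies the weights with a bounded scalarization as those with a feasible Lagrange dual. The closure of this set of weights is the dual of the recession cone. When the Lagrange dual is explicit, the set can be approximated by convex projection.

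In this paper, we improve this result in three ways.

1. **The hypothesis.** We characterize the constraint systems for which the conclusion of the theorem holds for every objective. We then give a sufficient condition that is checked one constraint at a time (Theorem 4.4), and show that it is the weakest condition of its kind (Proposition 4.5). It allows positive duality gaps, so the result does not follow from zero-gap theorems such as [8, 18, 20].
2. **The conclusion.** We extend the homogeneous problem to CVOPs. After at most $n$ reduction steps it gives the recession cone exactly (Theorem 4.7), and the bound $n$ is attained. A geometric version holds for every feasible CVOP (Remark 4.8).
3. **Exact computation.** We determine the functions for which the recession cone is always polyhedral (Theorem 4.10). For convex exponential polynomials, we describe the cone as a polyhedral projection in polynomial time (Theorem 5.3). This class contains quadratic, polynomial and geometric programs. The quadratic case also corrects two propositions of [11].

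Several of our tools have predecessors. The proof of Theorem 4.4 follows the pattern of facial reduction [3]. Repeated reduction along recession directions was used for scalar programs in [1], for geometric programs in [7] and for convex functions in [6]. For convex polynomial constraints it appears in [2], and it was recently applied to the connectedness of weak Pareto sets in [9]. For a single objective, a finite boundedness test for faithfully convex programs is given in [16], and a polynomial-time test for a convex polynomial over a polyhedron in [19].

Section 2 collects the tools from convex analysis, and Section 3 states the problem. The general results are proved in Section 4. Section 5 applies them to particular problem classes, and Section 6 contains examples.

## 2 Preliminaries

For $A\subseteq\mathbb R^n$, we write $\operatorname{cl}A$, $\operatorname{int}A$, $\operatorname{ri}A$ and $\operatorname{cone}A$ for the closure, interior, relative interior and convex conic hull. The *dual cone*, *recession cone* and *barrier cone* of $A$ are
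$$A^+=\{u\mid u^{\mathsf T}a\ge0\ \ \forall a\in A\},\quad A_\infty=\{d\mid A+\mathbb R_+d\subseteq A\},\quad \operatorname{bar}A=\{u\mid \sup_{a\in A}u^{\mathsf T}a<\infty\}.$$
A *face* of a closed convex cone $K$ is a nonempty convex subcone $F$ such that $\lambda,\lambda'\in K$ and $\lambda+\lambda'\in F$ imply $\lambda\in F$. Faces are closed, and a face of a face is a face. A *convex (polyhedral) projection* is a set of the form $\{y\mid\exists x:(x,y)\in E\}$ with $E$ convex (polyhedral).

Except for conjugates and recession functions, all convex functions are finite on $\mathbb R^n$. The *slope set* of a convex function $\varphi$ is the domain of its conjugate,
$$S(\varphi):=\operatorname{dom}\varphi^*=\{u\mid \inf_x(\varphi(x)-u^{\mathsf T}x)>-\infty\}.$$
It is convex and contains every subdifferential $\partial\varphi(x)$. The *recession function* is $\varphi^\infty(d)=\lim_{t\to\infty}\varphi(x+td)/t\in(-\infty,\infty]$, which does not depend on $x$.

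We use the following facts. The numbers in parentheses refer to theorems and corollaries of [17].

**(F1)** We have $S(\varphi+\psi)=S(\varphi)+S(\psi)$ and $S(t\varphi)=tS(\varphi)$ for $t\ge0$. The function $\varphi$ is bounded below on a nonempty convex set $A$ if and only if $0\in S(\varphi)+\operatorname{bar}A$ (16.4).

**(F2)** The function $\varphi^\infty$ is the support function of $S(\varphi)$. We have $\varphi^\infty(d)\le0$ if and only if $t\mapsto\varphi(x+td)$ is nonincreasing for every $x$. A nonempty set $\{x\mid\varphi_i(x)\le0,\ i\in I\}$, with $I$ arbitrary, has the recession cone $\{d\mid\varphi_i^\infty(d)\le0,\ i\in I\}$ (13.3, 8.6, 8.7, 8.3.3).

**(F3)** If $A$ is nonempty, closed and convex, then $(\operatorname{bar}A)^+=-A_\infty$ (14.2.1).

**(F4)** Let $E$ be nonempty, closed and convex, and let $\pi$ be linear. If $E_\infty\cap\ker\pi$ is a subspace, then $\pi(E)$ is closed and $\pi(E)_\infty=\pi(E_\infty)$ (9.1).

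**(F5)** Let $A$ be nonempty and convex. Either some $x\in A$ satisfies $\varphi_i(x)<0$ for $i=1,\dots,k$, or $\sum\mu_i\varphi_i\ge0$ on $A$ for some nonzero $\mu\ge0$. In the first case, if $\varphi$ is bounded below on $\{x\in A\mid\varphi_i(x)\le0\ \forall i\}$, then $\varphi+\sum\nu_i\varphi_i$ is bounded below on $A$ for some $\nu\ge0$ (21.1, 28.2).

We also need a consequence of Mirkil's theorem [15].

**(F6)** A convex cone $K\subseteq\mathbb R^n$ is polyhedral if $K+L$ is closed for every linear subspace $L$.

## 3 Problem description

We consider the problem
$$\text{minimize } f(x)\quad\text{with respect to }\le_C\quad\text{subject to } h(x)\le0.\tag{P}$$
Here $C\subseteq\mathbb R^q$ is a nontrivial pointed convex cone with nonempty interior. The function $f:\mathbb R^n\to\mathbb R^q$ is $C$-convex, so that $w^{\mathsf T}f$ is convex for $w\in C^+$, and $h:\mathbb R^n\to\mathbb R^m$ has convex components. Throughout, the feasible set $\mathcal X=\{x\mid h(x)\le0\}$ is nonempty. The upper image is $\mathcal P=\operatorname{cl}(f(\mathcal X)+C)$.

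For $w\in C^+$, the weighted sum scalarization and its Lagrange dual have the values
$$p^w=\inf_{x\in\mathcal X}w^{\mathsf T}f(x),\qquad d^w=\sup_{\nu\in\mathbb R^m_+}\ \inf_{x\in\mathbb R^n}\big(w^{\mathsf T}f(x)+\nu^{\mathsf T}h(x)\big).$$
The weights with a bounded scalarization, and those with a feasible dual, form the convex cones
$$W:=\{w\in C^+\mid p^w>-\infty\},\qquad W_D:=\{w\in C^+\mid d^w>-\infty\}.$$
Since $W=-\operatorname{bar}\mathcal P$, (F3) gives the relations of [21],
$$\mathcal P_\infty=W^+,\qquad \mathcal P_\infty^+=\operatorname{cl}W.\tag{1}$$
The result that we improve is the following.

**Theorem 3.1** ([11, Theorem 4.3]). *If strong duality holds, that is, $p^w=d^w$ for all $w\in C^+$, then $W=W_D$.*

Some hypothesis is needed here, as Example 6.1 shows.

## 4 Computing $\mathcal P_\infty$ via a homogeneous problem

We first ask what the identity $W=W_D$ requires of the constraints. We then describe $W_D^+$ as a convex projection, and finally decide when it is polyhedral.

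**Definition 4.1.** A convex function $\varphi$ is *slope-regular* at $\bar x$ if the cone $\operatorname{cone}S(\varphi)+\mathbb Rs$ is polyhedral for every $s\in\partial\varphi(\bar x)$.

**Assumption 4.2.** There is a point $\bar x\in\mathcal X$ such that each $h_j$ with $h_j(\bar x)=0$ is slope-regular at $\bar x$.

A Slater point satisfies this trivially. Following [18], call $\varphi$ *faithfully convex* if it is affine on a line whenever it is affine on a nondegenerate segment of that line. Analytic convex functions and strictly convex functions are examples.

**Proposition 4.3.** *If $S(\varphi)$ is a polyhedron, or if $\varphi$ is faithfully convex, then $\varphi$ is slope-regular at every point.*

*Proof.* Let $s\in\partial\varphi(\bar x)$ and $K=\operatorname{cone}(S(\varphi)-s)$. Since $\operatorname{cone}S(\varphi)+\mathbb Rs=K+\mathbb Rs$, it suffices to show that $K$ is polyhedral. In the first case, $K$ is the conic hull of a polyhedron containing the origin, which is polyhedral [17, Corollary 19.7.1].

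In the second case, (F2) gives $-K^+=\{d\mid\varphi^\infty(d)\le s^{\mathsf T}d\}$. For $d$ in this set, the function $t\mapsto\varphi(\bar x+td)-ts^{\mathsf T}d$ is nonincreasing and minimal at $t=0$. It is therefore constant on $[0,\infty)$, and hence on $\mathbb R$. So $-d$ also lies in the set. Thus $\operatorname{cl}K$ is a subspace, and by convexity $K=\operatorname{cl}K$. ∎

**Theorem 4.4.** *Let $N:=\sum_{j=1}^m\operatorname{cone}S(h_j)$.*

*(a) The identity $W=W_D$ holds for every $C$-convex objective if and only if $N=\operatorname{bar}\mathcal X$. If $N\neq\operatorname{bar}\mathcal X$, some linear objective has $W=C^+$ and $W_D=\{0\}$.*

*(b) Under Assumption 4.2, $N=\operatorname{bar}\mathcal X$, and hence $W=W_D$.*

*Proof.* For $J\subseteq\{1,\dots,m\}$, let
$$\mathcal X_J=\{x\mid h_j(x)\le0,\ j\in J\},\qquad N_J=\sum_{j\in J}\operatorname{cone}S(h_j),$$
with $N_\emptyset=\{0\}$. The inequality $u^{\mathsf T}x\le h_j(x)+h_j^*(u)$ gives $N_J\subseteq\operatorname{bar}\mathcal X_J$. By (F2) and (F3), both cones have the dual $-(\mathcal X_J)_\infty$. Therefore
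$$N_J\subseteq\operatorname{bar}\mathcal X_J\subseteq\operatorname{cl}N_J.\tag{2}$$

(a) By (F1),
$$W=\{w\in C^+\mid0\in S(w^{\mathsf T}f)+\operatorname{bar}\mathcal X\},\qquad W_D=\{w\in C^+\mid0\in S(w^{\mathsf T}f)+N\}.$$
These sets agree if $N=\operatorname{bar}\mathcal X$. Otherwise, by (2), there is $u\in\operatorname{bar}\mathcal X\setminus N$. Take $c\in\operatorname{int}C$ and $f(x)=-(u^{\mathsf T}x)c$. Since $w^{\mathsf T}c>0$ on $C^+\setminus\{0\}$, we obtain $W=C^+$ and $W_D=\{0\}$.

(b) Choose $J$ maximal under inclusion such that $N_J$ is polyhedral. By (2), $N_J=\operatorname{bar}\mathcal X_J$, so we may assume $J\ne\{1,\dots,m\}$. We claim that some $x\in\mathcal X_J$ satisfies $h_j(x)<0$ for all $j\notin J$.

Suppose not. By (F5), there are a nonempty index set $I$ disjoint from $J$ and numbers $\mu_j>0$ such that $\sum_{j\in I}\mu_jh_j\ge0$ on $\mathcal X_J$. As $\bar x$ is feasible, $h_j(\bar x)=0$ for $j\in I$, and $\bar x$ minimizes this sum over $\mathcal X_J$. The optimality condition [17, Theorems 23.8 and 27.4] gives $s_j\in\partial h_j(\bar x)$ such that $-\sum_{j\in I}\mu_js_j$ is normal to $\mathcal X_J$ at $\bar x$. In particular,
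$$-\sum_{j\in I}\mu_js_j\in\operatorname{bar}\mathcal X_J=N_J.$$
Since $s_j\in S(h_j)$, it follows that $\pm s_j\in N_{J\cup I}$ for each $j\in I$. Hence
$$N_{J\cup I}=N_J+\sum_{j\in I}\big(\operatorname{cone}S(h_j)+\mathbb Rs_j\big).$$
This cone is polyhedral by Assumption 4.2, which contradicts the maximality of $J$. The claim follows.

Now let $u\in\operatorname{bar}\mathcal X$. By the claim and (F5), the function $-u^{\mathsf T}x+\sum_{j\notin J}\nu_jh_j(x)$ is bounded below on $\mathcal X_J$ for some $\nu\ge0$. By (F1), $u\in\sum_{j\notin J}\nu_jS(h_j)+N_J\subseteq N$. ∎

Could Definition 4.1 be relaxed? Consider any test that examines an active constraint only through its slope set and its subdifferential, and that accepts affine functions. The next proposition shows that such a test cannot guarantee $W=W_D$ once it accepts a function that is not slope-regular.

**Proposition 4.5.** *Suppose that $\varphi(\bar x)=0$ and that $\varphi$ is not slope-regular at $\bar x$. Then there are a subspace $L$ and a convex function $\psi$ with*
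$$S(\psi)=S(\varphi),\qquad\psi(\bar x)=0,\qquad\partial\psi(\bar x)=\partial\varphi(\bar x),$$
*such that $N\ne\operatorname{bar}\mathcal X$ for the system $\psi(x)\le0$, $x-\bar x\in L^\perp$. Here each equation is written as two affine inequalities.*

*Proof.* By translation, let $\bar x=0$. Then $\varphi^*\ge0$, with equality exactly on $\partial\varphi(0)$. So $(\varphi^*)^2$ is closed, proper and convex; let $\psi$ be its conjugate. From $(\varphi^*)^2\ge2\varphi^*-1$ we get $\psi(x)\le2\varphi(x/2)+1$, so $\psi$ is finite. The function $\psi^*=(\varphi^*)^2$ is nonnegative and has the same domain and zeros as $\varphi^*$. This gives the three identities.

Choose $s\in\partial\varphi(0)$ such that $\operatorname{cone}S(\varphi)+\mathbb Rs$ is not polyhedral. By (F6), there is a subspace $L\ni s$ for which $N=\operatorname{cone}S(\varphi)+L$ is not closed. Let $x\in\mathcal X$, $u\in S(\varphi)$ and $t\in(0,1)$. Since $s^{\mathsf T}x=0$ and $\psi(x)\le0$,
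$$t\,u^{\mathsf T}x=\big((1-t)s+tu\big)^{\mathsf T}x\le\psi^*\big((1-t)s+tu\big)\le t^2\varphi^*(u)^2.$$
Dividing by $t$ and letting $t\downarrow0$ gives $u^{\mathsf T}x\le0$. Thus $\mathcal X\subseteq-N^+$, so $\operatorname{bar}\mathcal X$ contains $\operatorname{cl}N\neq N$. ∎

We now turn to $\mathcal P_\infty$ itself. Let $K=C^+\times\mathbb R^m_+$. Call a pair $(F,g)$ *admissible* if $F$ is a face of $K$, $g$ maps $\mathbb R^n$ to $\mathbb R^{q+m}$, and $g_\lambda:=\lambda^{\mathsf T}g$ is convex for every $\lambda\in F$. Problem (P) corresponds to $(K,(f,h))$. For an admissible pair, define
$$\begin{aligned}\Lambda(F,g)&:=\{\lambda\in F\mid \inf g_\lambda>-\infty\},\\ T(F,g)&:=\{d\in\mathbb R^n\mid g_\lambda^\infty(d)\le0\ \ \forall\lambda\in F\},\\ H(F,g)&:=\{y\in\mathbb R^q\mid\exists d\in\mathbb R^n:\ g_\lambda^\infty(d)\le w^{\mathsf T}y\ \ \forall\lambda=(w,\nu)\in F\}.\end{aligned}$$
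For a linear problem, $H(K,(f,h))$ is the upper image of the homogeneous problem. For a nonlinear problem it can be smaller than $\mathcal P_\infty$. To repair this, we *reduce* the pair along a direction $d\in T(F,g)$ by setting
$$F':=\{\lambda\in F\mid\inf_{t}g_\lambda(td)>-\infty\},\qquad g'(x):=\lim_{t\to\infty}\Pi g(x+td),$$
where $\Pi$ is the orthogonal projection onto the span of $F'$. For $C=\mathbb R^q_+$, this deletes the objectives and constraints that tend to $-\infty$ along $d$, and replaces the others by their limits.

**Proposition 4.6.** *The pair $(F',g')$ is well defined and admissible. For $\lambda\in F'$,*
$$g'_\lambda(x)=\inf_{t\in\mathbb R}g_\lambda(x+td),\qquad S(g'_\lambda)=S(g_\lambda)\cap d^\perp.$$
*Moreover, $\Lambda(F',g')=\Lambda(F,g)$.*

*Proof.* For $\lambda\in F$, (F2) shows that $g_\lambda(x+td)$ decreases to a limit $\ell_\lambda(x)\in[-\infty,\infty)$. The inequality
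$$g_\lambda(x'+td)\le\tfrac12g_\lambda(x+2td)+\tfrac12g_\lambda(2x'-x)$$
shows that $\ell_\lambda$ is either finite everywhere or identically $-\infty$. The limit is additive and positively homogeneous in $\lambda$, so $F'$ is a face of $F$. By linearity, $\lambda^{\mathsf T}g(x+td)$ has a finite limit for every $\lambda$ in the span of $F'$. Hence $g'$ exists, and $g'_\lambda=\ell_\lambda$ is convex for $\lambda\in F'$.

The function $g'_\lambda$ is constant along $d$, so $S(g'_\lambda)\subseteq d^\perp$. For $u\in d^\perp$, the functions $g'_\lambda(x)-u^{\mathsf T}x$ and $g_\lambda(x)-u^{\mathsf T}x$ have the same infimum. This proves the formula for the slope sets. The last claim follows from the case $u=0$, because $g_\lambda$ is unbounded below for $\lambda\in F\setminus F'$. ∎

**Algorithm 1.**

1. Set $(F,g)=(K,(f,h))$.
2. While there is $d\in T(F,g)$ with $-d\notin T(F,g)$, replace $(F,g)$ by its reduction along such a direction.
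3. Return the final pair $(\hat F,\hat g)$.

Write $\hat g=(\hat f,\hat h)$. As a face of a product, $\hat F$ has the form $\hat G\times\{\nu\ge0\mid\nu_j=0\ \forall j\notin\hat J\}$, where $\hat G$ is a face of $C^+$.

**Theorem 4.7.** *Algorithm 1 stops after at most $n$ reductions, whichever directions are chosen, and $H(\hat F,\hat g)=W_D^+$. Consequently, if $W=W_D$, then*
$$\mathcal P_\infty=\big\{y\ \big|\ \exists d:\ (w^{\mathsf T}\hat f)^\infty(d)\le w^{\mathsf T}y\ \ \forall w\in\hat G,\quad\hat h_j^\infty(d)\le0\ \ \forall j\in\hat J\big\}.\tag{3}$$
*In particular, (3) holds under strong duality, and it holds under Assumption 4.2.*

*Proof.* By (F2), the subspace $T(F,g)\cap-T(F,g)$ consists of the directions along which all $g_\lambda$, $\lambda\in F$, are constant. A reduction preserves these directions and adds $d$, which was not among them. The dimension of this subspace therefore increases in each step, so there are at most $n$ steps.

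Consider the nonempty closed convex set
$$E=\{(x,z)\mid\hat g_\lambda(x)\le\lambda^{\mathsf T}z\ \ \forall\lambda\in\hat F\}$$
and the map $\pi(x,z)=z$. By (F2),
$$E_\infty=\{(d,z)\mid\hat g_\lambda^\infty(d)\le\lambda^{\mathsf T}z\ \ \forall\lambda\in\hat F\}.$$
Thus $E_\infty\cap\ker\pi=T(\hat F,\hat g)\times\{0\}$, which is a subspace by the stopping rule. By (F4), the set $\pi(E)=\hat g(\mathbb R^n)+\hat F^+$ is closed and has the recession cone $\pi(E_\infty)$.

A linear function $\lambda^{\mathsf T}z$ is bounded below on $\pi(E)$ if and only if $\lambda\in\hat F^{++}=\hat F$ and $\hat g_\lambda$ is bounded below. By Proposition 4.6, this means $\lambda\in\Lambda:=\Lambda(K,(f,h))$. Hence (F3) gives
$$\Lambda^+=\pi(E_\infty).\tag{4}$$
By definition, $W_D=\{w\mid\exists\nu:(w,\nu)\in\Lambda\}$. So $y\in W_D^+$ if and only if $(y,0)\in\Lambda^+$, which by (4) means $y\in H(\hat F,\hat g)$.

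Recession functions are additive, so $H(\hat F,\hat g)$ is the right-hand side of (3). The remaining claims follow from (1) and Theorems 3.1 and 4.4. ∎

**Remark 4.8.** A version of (3) holds for every feasible CVOP. Replace $h$ by the Euclidean distance to $\mathcal X$. Its slope set is the intersection of $\operatorname{bar}\mathcal X$ with the unit ball, so Theorem 4.4(a) gives $W=W_D$. If $L$ is the span of the chosen directions, then $\hat h$ is the distance to $\mathcal X+L$. The last condition in (3) becomes $d\in(\operatorname{cl}(\mathcal X+L))_\infty$. The purpose of Assumption 4.2 is to let us work with the given functions $h_j$ instead.

When does (3) have a finite description? A set is *semilinear* if it is a finite union of solution sets of finite systems of strict and nonstrict linear inequalities. Semilinearity is preserved by finite intersections and, by Fourier–Motzkin elimination, by Minkowski sums.

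**Proposition 4.9.** *A convex set $S$ is semilinear if and only if $\operatorname{cl}(S\cap A)$ is a (possibly empty) polyhedron for every affine subspace $A$.*

*Proof.* If $S$ is semilinear, then $\operatorname{cl}(S\cap A)$ is convex and is a finite union of polyhedra. It is therefore a polyhedron [17, Theorem 19.6].

For the converse, we use induction on $\dim S$. The set $\operatorname{cl}S$ is a polyhedron, and $S$ is the union of $\operatorname{ri}\operatorname{cl}S$ and the intersections of $S$ with the affine hulls of the facets of $\operatorname{cl}S$. The first set is semilinear. The others have smaller dimension and inherit the hypothesis. ∎

**Theorem 4.10.** *(a) Suppose that $W=W_D$ and that the slope sets of all $h_j$ and all $w^{\mathsf T}f$, $w\in C^+$, are semilinear. Then $\mathcal P_\infty=\hat G^++\operatorname{cone}\mathcal Y$ for a finite set $\mathcal Y$. In particular, $\mathcal P_\infty$ is polyhedral if $C$ is.*

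*(b) If $S(\varphi)$ is not semilinear, there are vectors $u_0,\dots,u_k$ such that the unconstrained problem with $C=\mathbb R^{k+1}_+$ and*
$$f(x)=\big(\varphi(x)-u_0^{\mathsf T}x,\ -u_1^{\mathsf T}x,\ \dots,\ -u_k^{\mathsf T}x\big)$$
*has a nonpolyhedral recession cone $\mathcal P_\infty$.*

*Proof.* (a) Fix $\bar\lambda\in\operatorname{ri}\hat F$. By (F1) and Proposition 4.6, $S(\hat g_{\bar\lambda})$ is semilinear. So $\hat g_{\bar\lambda}^\infty$ is the support function of a polyhedron. Its domain $R$ is then a finite union of polyhedral cones $R_i$, on each of which it is linear.

For $\lambda\in\hat F$, there is $\varepsilon>0$ with $\lambda'=\bar\lambda-\varepsilon\lambda\in\hat F$, and
$$\hat g_{\bar\lambda}^\infty=\varepsilon\hat g_\lambda^\infty+\hat g_{\lambda'}^\infty.$$
Both summands are sublinear, so both are finite and additive on each $R_i$. For $d\in R$, the map $\lambda\mapsto\hat g_\lambda^\infty(d)$ is finite, additive and positively homogeneous on $\hat F$. It therefore equals $\lambda^{\mathsf T}\gamma(d)$ for a unique $\gamma(d)$ in the span of $\hat F$. The map $\gamma$ is additive and positively homogeneous on each $R_i$.

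Now (4) reads $\Lambda^+=\gamma(R)+\hat F^+$. Choose finitely many generators of each $R_i$, and let $Z$ be the conic hull of their images under $\gamma$. Since $\Lambda^+$ is a convex cone, $\Lambda^+=Z+\hat F^+$. Hence
$$\mathcal P_\infty=\{y\mid(y,0)\in\Lambda^+\}=\hat G^++\{y\mid\exists v:\ (y,v)\in Z,\ v_j\le0\ \ \forall j\in\hat J\},$$
and the last set is a polyhedral cone.

(b) By Proposition 4.9, there is an affine subspace $A$ such that $\operatorname{cl}(S(\varphi)\cap A)$ is not a polyhedron. Write $A=u_0+\operatorname{cone}\{u_1,\dots,u_k\}$ and put $\alpha(t)=u_0+\sum t_iu_i$. Then
$$W_1:=\{t\mid(1,t)\in W\}=\{t\ge0\mid\alpha(t)\in S(\varphi)\},\qquad\alpha(W_1)=S(\varphi)\cap A.$$
Since $W$ is a cone, $\operatorname{cl}W_1=\{t\mid(1,t)\in\operatorname{cl}W\}$. If $\mathcal P_\infty$ were polyhedral, this set would be a polyhedron by (1). Its image under $\alpha$ would then be a polyhedron lying between $S(\varphi)\cap A$ and its closure, which is impossible. ∎

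**Remark 4.11.** The second phase of [22] requires a bounded problem, and so needs generators in $W$ rather than in $\operatorname{cl}W$. If $w^1,\dots,w^k$ generate $\mathcal P_\infty^+$, then the vectors $w^i+\eta\sum_lw^l$ lie in $\operatorname{ri}\operatorname{cl}W\subseteq W$ for every $\eta>0$. Letting $\eta\downarrow0$ gives arbitrarily accurate inner approximations with a fixed number of generators.

## 5 Computations for special cases

To carry out Algorithm 1, one needs recession functions and limits along rays in closed form. In each of the following classes they are available, and a reduction stays within the class.

### 5.1 Semidefinite problems

Let $f(x)=P^{\mathsf T}x$ and $\mathcal X=\{x\mid M_0+M(x)\preceq0\}$, where $M(x)=\sum_{i=1}^nx_iM_i$ and all $M_i$ are symmetric. In this case the procedure amounts to facial reduction on the primal and then on the dual side, as used for scalar problems in [14].

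**Proposition 5.1.** *For every feasible semidefinite problem, there are a face $\hat G$ of $C^+$ and a matrix $(Z\ U)$ with orthonormal columns, either block possibly empty, such that*
$$\mathcal P_\infty=\hat G^++\{P^{\mathsf T}d\mid M(d)Z=0,\ U^{\mathsf T}M(d)U\preceq0\}.$$

*Proof.* Take $\bar x\in\operatorname{ri}\mathcal X$. Let the columns of $Z$ and $U$ be orthonormal bases of the kernel and the range of $M_0+M(\bar x)$. For $z$ in the kernel, the affine function $z^{\mathsf T}(M_0+M(x))z$ is nonpositive on $\mathcal X$ and zero at $\bar x$, so it vanishes on $\mathcal X$. Thus $\mathcal X$ is described by
$$(M_0+M(x))Z=0,\qquad\lambda_{\max}\big(U^{\mathsf T}(M_0+M(x))U\big)\le0.$$
The last constraint is inactive at $\bar x$, so Assumption 4.2 holds. Its recession function is $\lambda_{\max}(U^{\mathsf T}M(d)U)$.

Write $\lambda_{\max}$ as a maximum over the unit sphere. By compactness, a decreasing limit along $d$ commutes with this maximum. So a reduction replaces $U$ by $UV$, where the columns of $V$ are an orthonormal basis of $\ker U^{\mathsf T}M(d)U$. If this kernel is trivial, the constraint is deleted. The equations and the surviving functions $w^{\mathsf T}P^{\mathsf T}x$ are constant along $d$ and do not change. Now apply (3). ∎

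### 5.2 Exponential polynomial problems

An *exponential polynomial* is a function
$$\varphi(x)=p_0(x)+\sum_{a\in\mathcal A}p_a(x)e^{a^{\mathsf T}x},$$
where $\mathcal A\subseteq\mathbb R^n\setminus\{0\}$ is finite, $p_0$ is a polynomial and the $p_a$ are nonzero polynomials. The individual terms need not be convex. Let $b=\nabla p_0(0)$, and let $V$ be the span of the coefficient vectors of the nonconstant monomials in $\nabla p_0$. Then $d\in V^\perp$ if and only if the directional derivative $\partial_dp_0$ is constant.

**Proposition 5.2.** *Let $\varphi$ be a convex exponential polynomial, and let $R=\{d\in V^\perp\mid a^{\mathsf T}d\le0\ \forall a\in\mathcal A\}$. Then $\varphi^\infty(d)=b^{\mathsf T}d$ for $d\in R$, and $\varphi^\infty(d)=\infty$ otherwise. For $d\in R$,*
$$\lim_{t\to\infty}\big(\varphi(x+td)-tb^{\mathsf T}d\big)=\varphi_d(x):=p_0(x)+\sum_{a\in\mathcal A\cap d^\perp}p_a(x)e^{a^{\mathsf T}x}.\tag{5}$$
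*Moreover, $S(\varphi)=b+V+\operatorname{cone}\mathcal A$.*

*Proof.* We use that exponentials with distinct exponents are linearly independent over the polynomials.

Suppose first that $a^{\mathsf T}d>0$ for some $a\in\mathcal A$. By independence, the terms with maximal $a^{\mathsf T}d$ have a nonzero sum at some $x$. For this $x$, $|\varphi(x+td)|$ grows exponentially, so $\varphi^\infty(d)=\infty$.

Now suppose that $a^{\mathsf T}d\le0$ for all $a\in\mathcal A$. Then $\varphi(x+td)-\varphi_d(x+td)\to0$, and $\varphi_d(x+td)$ is a polynomial in $t$. Let $k\ge1$ be minimal with $\partial_d^{k+1}\varphi_d\equiv0$, and put
$$c(x):=\partial_d^k\varphi_d(x)/k!=\lim_{t\to\infty}\varphi(x+td)/t^k.$$
For any $x,x'$ and $\theta\in(0,1)$, convexity gives
$$\varphi(x+td)\le(1-\theta)\,\varphi\Big(x'+\frac{t}{1-\theta}d\Big)+\theta\,\varphi\Big(x'+\frac{x-x'}{\theta}\Big).$$
Hence $c(x)\le(1-\theta)^{1-k}c(x')$. Letting $\theta\downarrow0$ shows that $c$ is constant. By independence, $\partial_d^kp_0\equiv k!\,c$.

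If $k=1$, then $d\in V^\perp$, $\varphi^\infty(d)=c=b^{\mathsf T}d$, and (5) holds. If $k\ge2$, then $c\ne0$ by minimality, so $d\notin V^\perp$ and $\varphi^\infty(d)=\infty$. This proves the first two claims.

Thus $\varphi^\infty$ is the support function of the polyhedron $b+V+\operatorname{cone}\mathcal A$, which therefore contains $S(\varphi)$. For the reverse inclusion, we may subtract a linear function from $p_0$. It then suffices to show that $0\in b+V+\operatorname{cone}\mathcal A$ implies that $\varphi$ is bounded below. In this case $\varphi^\infty\ge0$, and we use induction on $|\mathcal A|$.

If every $d$ with $\varphi^\infty(d)=0$ is orthogonal to $\mathcal A$, then $\varphi$ is constant along all such directions, and it attains its infimum [17, Theorem 27.1(b)]. This covers $\mathcal A=\emptyset$.

Otherwise, take $d\in R$ with $b^{\mathsf T}d=0$ and $\mathcal A\not\subseteq d^\perp$. By (5) and (F2), $\varphi_d$ is convex and $\varphi\ge\varphi_d$. Write $0=b+v+\sum t_aa$ with $v\in V$ and $t_a\ge0$. Multiplying by $d$ shows that $t_a=0$ for $a\notin d^\perp$. So $\varphi_d$ is bounded below by the induction hypothesis. ∎

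Suppose now that all components of $f$ and $h$ are exponential polynomials. If $C^+=\operatorname{cone}\{z^1,\dots,z^r\}$, put $\varphi_i=(z^i)^{\mathsf T}f$ for $i\le r$, and $\varphi_{r+j}=h_j$, $z^{r+j}=0$ for $j\le m$. Let $b_i,V_i,\mathcal A_i$ be the data of $\varphi_i$.

**Algorithm 2.**

1. Set $I=\{1,\dots,r+m\}$.
2. Look for a solution $d$ of the linear system
$$d\in V_i^\perp,\quad b_i^{\mathsf T}d\le0,\quad a^{\mathsf T}d\le0\quad(i\in I,\ a\in\mathcal A_i),\qquad\sum_{i\in I}\Big(b_i+\sum_{a\in\mathcal A_i}a\Big)^{\mathsf T}d=-1.$$
3. If there is none, stop. Otherwise delete from $I$ all $i$ with $b_i^{\mathsf T}d<0$, delete from each $\mathcal A_i$ all $a$ with $a^{\mathsf T}d<0$, and return to Step 2.

**Theorem 5.3.** *Let (P) be a feasible problem with exponential polynomial data.*

*(a) For any ordering cone, $W=W_D$ and $\mathcal P_\infty=\hat G^++\operatorname{cone}\mathcal Y$ with $\mathcal Y$ finite.*

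*(b) If $C^+=\operatorname{cone}\{z^1,\dots,z^r\}$, then Algorithm 2 solves at most $n+1$ linear systems. With the final sets $I$ and $\mathcal A_i$,*
$$\mathcal P_\infty=\{y\mid\exists d:\ d\in V_i^\perp,\ \ b_i^{\mathsf T}d\le(z^i)^{\mathsf T}y,\ \ a^{\mathsf T}d\le0\quad(i\in I,\ a\in\mathcal A_i)\}.\tag{6}$$
*If the $z^i$, the coefficients and the exponents $a$ are rational, and the functions are given as lists of terms, then (6) is obtained in polynomial time.*

*Proof.* (a) By Proposition 5.2, the slope sets of all $h_j$ and all $w^{\mathsf T}f$, $w\in C^+$, are polyhedra. Apply Proposition 4.3 and Theorems 4.4 and 4.10.

(b) We show that Algorithm 2 is a run of Algorithm 1. The cone $K$ is generated by the vectors $(z^i,0)$, $i\le r$, and $(0,e_j)$, $j\le m$. Each face is generated by those that it contains, and $I$ indexes them for the current face.

By Proposition 5.2, the homogeneous conditions in Step 2 describe $T(F,g)$. A direction $d\in T(F,g)$ has $-d\notin T(F,g)$ exactly when one of the inequalities is strict. Up to scaling, this is the last equation in Step 2. By (5), $\varphi_i$ tends to $-\infty$ along $d$ if $b_i^{\mathsf T}d<0$. Otherwise it loses exactly the terms with $a^{\mathsf T}d<0$. So Step 3 is the reduction along $d$.

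Theorem 4.7 now gives the bound $n+1$ and formula (6). The algorithm only deletes data, so every system has size polynomial in the input and is solved in polynomial time by linear programming. ∎

Formula (6) is a polyhedral projection, so its generators can be computed exactly [13]. The time bound concerns the description (6), not the list of generators. Convexity and feasibility are assumed rather than tested.

### 5.3 Convex quadratic problems

Let $f_i(x)=x^{\mathsf T}P_ix+d_i^{\mathsf T}x$ and $h_j(x)=x^{\mathsf T}Q_jx+c_j^{\mathsf T}x+r_j$ with symmetric matrices, where $Q_j=0$ is allowed. For a quadratic function, $\mathcal A$ is empty and $V$ is the range of its matrix. Theorem 5.3 applies, and Proposition 5.2 gives
$$W=\Big\{w\in C^+\ \Big|\ \exists\nu\ge0:\ \sum_iw_id_i+\sum_j\nu_jc_j\in\operatorname{range}\Big(\sum_iw_iP_i+\sum_j\nu_jQ_j\Big)\Big\}.$$

**Remark 5.4.** In the arXiv version of [11], the formula for $W$ omits this range condition when the matrix is nonzero. Propositions 5.1 and 5.2 there conclude that $\mathcal P_\infty^+=C^+$ in three cases: if there is a nonlinear constraint, if the $P_i$ are linearly independent, or if the problem is nonlinear and $C=\mathbb R^q_+$.

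These conclusions fail in general. With $C=\mathbb R^2_+$, minimizing $(x_1,x_2)$ subject to $x_3^2\le1$ gives $\mathcal P=\mathbb R^2$. So does minimizing $(x_1^2+x_3,\ x_2^2+x_3)$ over $\mathbb R^3$. The correct cone is given by (6). Theorem 3.1 is not affected.

## 6 Numerical examples

The following examples can be checked by hand. The first is a variant of Duffin's classical example of a duality gap.

**Example 6.1.** Let $C=\mathbb R^2_+$, $f(x)=(x_1,-x_1)$ and
$$\psi(x)=\sqrt{x_1^2+x_2^2}-x_2,\qquad\rho(x)=\max\{|x_1|-1,0\}^2.$$
Both $h=\psi$ and $h=\psi+\rho$ give $\mathcal X=\{0\}\times\mathbb R_+$ and $W=\mathcal P_\infty=\mathbb R^2_+$.

The set $S(\psi)$ is the unit disc centered at $(0,-1)$. For $h=\psi$ we get $N=\{u\mid u_2<0\}\cup\{0\}$ and $W_D=\operatorname{cone}\{(1,1)\}$. So Theorem 3.1 is false without a hypothesis, even after taking closures.

For $h=\psi+\rho$, the slope set is the polyhedron $\mathbb R\times[-2,0]$, and Theorem 4.4 gives $W=W_D$. Theorem 3.1 does not apply: since $h(-1,t)\to0$ as $t\to\infty$, the weight $w=(1,0)$ has $d^w\le-1<0=p^w$. Algorithm 1 makes one reduction, along $(0,1)$. It gives $\hat h=\rho$, and (3) returns $\mathbb R^2_+$.

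**Example 6.2.** This example shows that $n$ reductions may be necessary. Let $n\ge2$, $C=\{y\in\mathbb R^3\mid y_3\ge\sqrt{y_1^2+y_2^2}\}$ and $v=(0,1,1)$. We minimize $x_1v$ subject to $x_j^2\le x_{j+1}$ for $j=1,\dots,n-1$.

If the first $k\ge1$ constraints remain, then
$$T=\{d\mid d_1=\dots=d_k=0,\ d_{k+1}\ge0\},\qquad H=C,$$
and every possible reduction deletes exactly the $k$th constraint. After $n-1$ reductions,
$$T=\{d\mid d_1\le0\},\qquad H=C+\mathbb Rv=\{y\mid y_3>y_2\}\cup\mathbb Rv,$$
which is not closed. Only the $n$th reduction gives $\hat G=\operatorname{cone}\{(0,-1,1)\}$ and $H=\mathcal P_\infty=\{y\mid y_3\ge y_2\}$.

**Example 6.3.** We minimize $(x_1,x_2)$ with respect to $\mathbb R^2_+$ subject to
$$e^{-2x_1-x_2}+e^{-x_1-2x_2}+e^{x_1-x_3}\le1,\qquad x_1^4+x_2^4\le x_3.$$
Before any reduction, the second constraint forces $d_1=d_2=0$, so $H=\mathbb R^2_+$. The first system in Algorithm 2 has the solution $d=(0,0,\tfrac12)$. This deletes the second constraint and the third exponential term. The second system is infeasible, and (6) gives
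$$\mathcal P_\infty=\{y\mid2y_1+y_2\ge0,\ y_1+2y_2\ge0\}=\operatorname{cone}\{(-1,2),(2,-1)\}.$$
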